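\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Local Means, Affine Manifolds, and the Memory Needed for Predictable Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belabbas and Chen showed that weighted averaging along an exhaustive walk through the triangles of a triangulated Laman graph is predictable: the limit depends on the walk only through its first triangle. We determine the state spaces on which this is possible. The graph has at least five nodes, the states lie close together on a manifold $M$, and each triangle applies a smooth mean whose linearization is a fixed positive weighted average. Such a protocol can be predictable if and only if $M$ admits an affine structure. On every other manifold, including $S^2$ and $SO(3)$, each protocol has a point near which almost all initial states have a continuum of limits. Inputs within $\epsilon$ of that point can have limits of order at least $\epsilon^3$ apart, and the exponent is sharp. If the agents may enlarge their states and $M$ is simply connected, the least dimension in which the full limit state can be made predictable is the immersion dimension of $M$.
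\end{abstract}

\section{Introduction}

Repeated local averaging is the basic mechanism of consensus algorithms. For real states it amounts to an infinite product of stochastic matrices, and much is known about when the agents come to agree~\cite{Wol,HT}. What they agree on is a harder question. The value generally changes with the order of the updates, and in an asynchronous network nobody controls that order.

Belabbas and Chen~\cite{BC} found a setting in which the question has a clean answer. The agents are the nodes of a triangulated Laman graph (TLG). At each step the agents of one triangle adopt a weighted average of their values, consecutive triangles share an edge, and every triangle is used infinitely often. For any positive weights, the limit then depends on the schedule only through its first triangle. We call such a process \emph{predictable}.

Many consensus problems concern directions, attitudes or subspaces, so their states lie on a manifold $M$. One can embed $M$ in a vector space and average there~\cite{SS}, at the price of storing more numbers. One can also update intrinsically, as in~\cite{TAV}, where the limit need not be the Fr\'echet mean of the inputs. Could a better intrinsic update be predictable? If not, how many extra numbers are needed? We answer both questions for the process of~\cite{BC}, with the weighted averages replaced by smooth means on $M$. We assume that the graph has at least five nodes and that the initial states are close together. The means must linearize to fixed positive weighted averages. Nondegenerate and stable matrix weights are also allowed, provided the adjacency graph of the triangles is not a path.

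Our main result, Theorem~\ref{th:affine}, says that a predictable protocol exists exactly when $M$ admits an affine structure. Otherwise, every protocol has a continuum of limits for almost all initial states in some open set. Nor can the failure be made smaller than cubic in the radius of the inputs, which is the order attained by geodesic averaging. The cubic barrier also holds for smooth pairwise gossip with fixed positive weights on any connected graph with at least three nodes (Corollary~\ref{cor:gossip}).

The theorem determines the cost of predictability in memory. For simply connected $M$, the least number of real registers with a predictable limit state is the least $q$ such that $M$ immerses in $\R^q$ (Theorem~\ref{th:memory}). One might ask for less, namely that only the decoded output of correctly encoded inputs be predictable. If all triangles use one symmetric mean, this still requires $3d/2$ registers for some manifolds of dimension $d$ (Theorem~\ref{th:output}). We also describe, near a consensus state, the nondegenerate and stable protocols that have finitely many limits (Theorem~\ref{th:finite}).

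The proofs attach a connection on $M$ to every protocol, and show that its torsion or curvature produces a continuum of limits. Several ingredients are classical. The passage from overlapping separable sets of variables to a group law goes back to Acz\'el, Belousov and Hossz\'u~\cite{ABH} and to Gorman~\cite{Gor}. The connection is modeled on Chern's connection of a three-web~\cite{Che}, and the normalization of a truncated group law is a simple case of Lazard's theory~\cite{Laz}. Our limits along periodic walks are invariant means in the sense of~\cite{MP}. We prove the versions that we need.

The works closest to ours are~\cite{BC} and its sequels on holonomic gossip~\cite{CBL,BBB}, all of which treat linear updates. Conserved sums are a known way of designing nonlinear protocols~\cite{LTRB}. Topology is known to obstruct means that are defined for \emph{all} inputs~\cite{Eck}. The obstruction here persists for inputs arbitrarily close together, where means always exist. The immersion dimension has appeared in control before, in motion planning on projective spaces~\cite{FTY}. As in~\cite{BC}, the agents of a triangle agree on their entire state after an update. Algorithms in which agents retain private data, such as~\cite{KTM}, lie outside this model.

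Sec.~\ref{sec:means} introduces local means and proves convergence. Sec.~\ref{sec:main} states the main results and Sec.~\ref{sec:proofs} proves them, apart from one implication that uses other ideas and is left to the Appendix. Sec.~\ref{sec:examples} examines the hypotheses, and Sec.~\ref{sec:outlook} concludes.

\paragraph{Notations and conventions}
Smooth means $C^\infty$. Manifolds are smooth, connected, without boundary and of positive dimension, and $d=\dim M$. Distances refer to a fixed Riemannian metric, whose choice is immaterial. A manifold is \emph{affine} if it has an atlas with locally affine transition maps or, equivalently, a connection with zero torsion and curvature. Its universal cover then has a local diffeomorphism to $\R^d$, the developing map~\cite{Gol}.

For $c\in M$ we write $\bc=(c,\ldots,c)$. Near $\bc$ we use one chart centered at $c$ in every factor, and set $|z|=\max_j|z_j|$ and $\|z\|=\max_{j,k}|z_j-z_k|$. The partial derivative $\partial_jF$ with respect to $z_j\in\R^d$ is a matrix. An infinite walk is \emph{exhaustive} if it visits each node infinitely often. A \emph{tour} at a node is a closed walk that starts there and visits all nodes.

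\section{Local Means on Triangulated Laman Graphs}\label{sec:means}

We use the following facts from~\cite[Sec.~2]{BC}. A TLG is a chordal graph that is minimally rigid in the plane. Equivalently, it is built from a triangle by a restricted Henneberg construction (RHC), which repeatedly joins a new node to both ends of an existing edge. The construction can start at any triangle of the graph. A TLG $G$ on $n$ nodes has $N=n-2$ triangles $\Delta_1,\ldots,\Delta_N$. Its \emph{derived graph} $D_G$ has nodes $1,\ldots,N$, with $i$ and $j$ adjacent when $\Delta_i$ and $\Delta_j$ share an edge. It is connected and chordal.

Unless stated otherwise, $G$ is a TLG with $n\ge5$. An edge of $G$ is \emph{nonsimple} if it lies in two or more triangles. A node of $D_G$ is \emph{inner} if its degree is at least two.

\begin{Definition}[Local means]
A \textbf{local mean} for $\Delta_i$ is a smooth map $m_i$ from a neighborhood of the diagonal of $M^{\Delta_i}$ to $M$ with $m_i(c,c,c)=c$. A \textbf{protocol} is a choice of a local mean for each triangle. Its \textbf{weights} are the endomorphisms $a_{i,v}(c)=\partial_vm_i(c,c,c)$ of $T_cM$, for $v\in\Delta_i$.
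\end{Definition}

The weights of a triangle sum to the identity. Let $A_i$ be the map that replaces the entries of $x\in M^n$ indexed by $\Delta_i$ with their local mean. Along a walk $\gamma=\gamma_1\gamma_2\cdots$ in $D_G$, the state evolves by $x(t)=A_{\gamma_t}(x(t-1))$. For weighted averages on $\R$, the $A_i$ are the local stochastic matrices of~\cite{BC}.

\begin{Definition}[Regular protocols]\label{def:regular}
A protocol is \textbf{regular at} $c$ if:
\begin{enumerate}[(i)]
\item whenever $v\in\Delta_i$ is opposite to a nonsimple edge, $a_{i,v}(c)$ and $I-a_{i,v}(c)$ are invertible;
\item there is a $C$ such that, along every walk, each linearized trajectory $\xi(t)=dA_{\gamma_t}(\bc)\xi(t-1)$ has length $\sum_t|\xi(t)-\xi(t-1)|\le C|\xi(0)|$.
\end{enumerate}
It has \textbf{constant weights} if each $a_{i,v}(c)$ is a positive multiple of the identity that does not depend on $c$.
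\end{Definition}

The next lemma uses a sorted sum, as in~\cite{HT}.

\begin{Lemma}\label{lem:constant}
If all weights at $c$ are positive multiples of the identity, the protocol is regular at $c$.
\end{Lemma}

\begin{proof}
Condition (i) is clear. For (ii) we may treat each coordinate separately, so let $x\in\R^n$. Let $\underline a$ be the least weight and $\tau=\underline a/4$. Set $V(x)=\min_\sigma\sum_v\tau^{\sigma(v)}x_v$, where $\sigma$ runs over the numberings of the nodes by $1,\ldots,n$.

Suppose $x'$ arises from $x$ by replacing at most three entries, of range $\delta$, with convex combinations of them whose coefficients are at least $\underline a$. Let $\sigma$ attain $V(x')$, and let $v$ be the updated node with least $\sigma(v)$. Since $V$ is symmetric, we may permute the old entries of the updated nodes so that the smallest is at $v$. Then
$$V(x')-V(x)\ge\tau^{\sigma(v)}(\underline a\delta-2\tau\delta)\ge\tau^n\underline a\,\delta/2 .$$
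Along a trajectory $|V|\le n|x(0)|$, so the ranges $\delta$ sum to $O(|x(0)|)$. Each step has length at most its range.
\end{proof}

\paragraph{One variable per triangle}
Let $\mathcal T$ be the incidence graph between the triangles and the nonsimple edges of $G$. By induction along an RHC, it is a tree. For $j\ne i$, let $e(j,i)$ be the edge of $\Delta_j$ that lies toward $\Delta_i$ in $\mathcal T$, and let $v(j,i)$ be the node of $\Delta_j$ opposite to it. An RHC started at $\Delta_i$ creates $\Delta_j$ by adding $v(j,i)$. Hence $j\mapsto v(j,i)$ is a bijection onto the nodes outside $\Delta_i$.

After an update of $\Delta_i$, the state is therefore described by $z\in M^N$, where $z_i$ is the common value on $\Delta_i$ and $z_j=x_{v(j,i)}$ for $j\neq i$. If $j$ is adjacent to $i$, then $e(k,i)=e(k,j)$ for all $k\ne i,j$. So the next update $A_j$ changes only one coordinate:
\begin{equation}\label{eq:move}
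T_{ij}:\qquad z_j\longleftarrow\mu_{ij}(z_i,z_j).
\end{equation}
Here $\mu_{ij}(p,y)$ is $m_j$ evaluated with $p$ at both ends of $e(j,i)$ and $y$ at $v(j,i)$.

We call $T_{ij}$ a \emph{move}, and write $T_\gamma$ for the composition of the moves along a finite walk $\gamma$. The move $T_{ij}$ fixes every state with $z_i=z_j$. Its derivative $B_{ij}$ at $\bc$ replaces $z_j$ by $z_j+b_{ij}(z_i-z_j)$, where $b_{ij}=I-a_{j,v(j,i)}(c)$. If the protocol is regular at $c$, both $b_{ij}$ and $B_{ij}$ are invertible.

\begin{Proposition}\label{prop:conv}
Let the protocol be regular at $c$. There are a neighborhood of $\bc$ and a constant $C'$ such that the trajectory from any $z$ in that neighborhood, along any infinite walk, is defined and has length at most $C'\|z\|$. Its limit is constant on the nodes of $D_G$ that are visited infinitely often.
\end{Proposition}

\begin{proof}
If the move $T_{ij}$ is applied to $z(t)$, put $\delta_t=|z_i(t)-z_j(t)|$. For linearized trajectories, Def.~\ref{def:regular} gives
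\begin{equation}\label{eq:gaps}
\sum\nolimits_t\delta_t\le C\|z(0)\|
\end{equation}
with a new constant $C$, because the $b_{ij}$ are invertible and consensus states are fixed. The map $T_{ij}-B_{ij}$ vanishes on $\{z_i=z_j\}$ and has zero derivative at $0$. So there is a $\kappa$ such that, near $0$,
$$|T_{ij}z-B_{ij}z|\le\kappa|z|\,|z_i-z_j|,\qquad |T_{ij}z-z|\le\kappa|z_i-z_j| .$$

Take a small $r\le1/(4C\kappa)$, and suppose that $|z(t)|\le r$ for $t\le s$. The trajectory is the sum of the linearized trajectory from $z(0)$ and of those issued from the errors $T_{ij}z(t)-B_{ij}z(t)$. Applying~\eqref{eq:gaps} to each of them gives
$$\sum_{t\le s}\delta_t\le C\|z(0)\|+2C\kappa r\sum_{t\le s}\delta_t,\qquad\text{so}\qquad\sum_{t\le s}\delta_t\le2C\|z(0)\| .$$
Thus $|z(s+1)|\le|z(0)|+2C\kappa\|z(0)\|\le r$ if $z(0)$ is small. By induction the bound holds for all $s$, which bounds the length. Since $\delta_t\to0$, the limit has equal entries at the ends of each edge used infinitely often.
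\end{proof}

In particular, trajectories that start close enough to $\bc$ stay in any prescribed neighborhood of it. We use this without further comment when composing germs.

\section{Main Results}\label{sec:main}

\subsection{Predictable protocols and affine structures}

Let the protocol be regular at $c$. For $x$ near $\bc$, let $L_i(x)\subset M$ be the set of consensus values reached from $x$ along exhaustive walks that start at $i$. We also write $L_i(z)$, where $z$ describes $A_i(x)$. The \emph{spread} at $c$ is
$$s_c(\epsilon)=\sup\{\diam L_i(x): 1\le i\le N,\ \operatorname{dist}(x_v,c)\le\epsilon\text{ for all }v\}.$$

\begin{Definition}
A protocol is \textbf{predictable near} $c$ if $s_c(\epsilon)=0$ for some $\epsilon>0$. It is \textbf{admissible} if it has constant weights, or if it is regular at every point and $D_G$ is not a path.
\end{Definition}

\begin{Theorem}\label{th:affine}
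Let $G$ be a TLG on $n\ge5$ nodes and let $M$ be a manifold.
\begin{enumerate}[(a)]
\item If $M$ is affine, every choice of constant weights is realized by a protocol that is predictable near every point.
\item If $M$ is not affine, then for every admissible protocol there are $c\in M$, a node $i$ and $\kappa>0$ with the following properties. The set $L_i(x)$ has the cardinality of the continuum for almost every $x$ near $\bc$, and $s_c(\epsilon)\ge\kappa\epsilon^3$ for all small $\epsilon$.
\item On any $M$, every choice of constant weights is realized by a protocol with $s_c(\epsilon)=O(\epsilon^3)$ at every $c$.
\end{enumerate}
\end{Theorem}

Part (b) applies to every compact manifold with finite fundamental group, since a developing map would have open and compact image. This covers the spheres and Grassmannians of dimension at least two, and $SO(k)$ for $k\ge3$. It also applies to closed surfaces of nonzero Euler characteristic, which are not affine by a theorem of Benz\'ecri (see~\cite{Mil,Gol}).

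\paragraph{Pairwise gossip}
The obstruction is not special to triangles.

\begin{Corollary}\label{cor:gossip}
Let $G$ be any connected graph with at least three nodes. Let each edge $e$ update its two agents by a smooth map, defined near the diagonal of $M^2$, that fixes the diagonal pointwise and has derivative $\bar A_e\otimes I$ along it. Here $\bar A_e$ is a fixed positive $2\times2$ stochastic matrix. Consider the sequences that use every edge infinitely often. Suppose that, for every $c$, the limits from any one initial state within $\epsilon$ of $\bc$ differ by $o(\epsilon^3)$, uniformly in that state. Then $M$ is affine.
\end{Corollary}

\subsection{The memory needed for predictability}

\begin{Definition}[Lifts]
A \textbf{lift of $M$ with $q$ registers} consists of a $q$-dimensional manifold $Q$, an admissible protocol on $Q$, and smooth maps $\iota:M\to Q$ and $\rho:Q\to M$ with $\rho\circ\iota=\operatorname{id}$.
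\end{Definition}

The agents encode their inputs by $\iota$, run the protocol, and decode by $\rho$.

\begin{Theorem}\label{th:memory}
Let $G$ be a TLG on $n\ge5$ nodes. Consider the lifts whose protocol is predictable near every point of $\iota(M)$. Their least number of registers equals the least dimension of an affine manifold in which $M$ immerses. If $M$ is simply connected, this is the least $q$ such that $M$ immerses in $\R^q$.
\end{Theorem}

Thus $S^d$ needs exactly $d+1$ registers for $d\ge2$. The group $SO(3)$ needs exactly four, since it embeds in the affine manifold $(\R^4\setminus\{0\})/\{\pm1\}$.

Theorem~\ref{th:memory} asks that all registers be predictable, even from perturbed encodings. The next result drops both demands. Let $\bar p_k(M)\in H^{4k}(M;\R)$ be the components of the inverse of the total Pontryagin class.

\begin{Theorem}\label{th:output}
Let $G$ be a TLG on $n\ge5$ nodes. Consider a lift with $q$ registers in which all triangles use one local mean, symmetric in its arguments. Suppose that, for every $c\in M$ and every $i$,
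$$\diam\rho\big(L_i(\iota(x_1),\ldots,\iota(x_n))\big)=o(\epsilon^3)$$
uniformly for $x\in M^n$ within $\epsilon$ of $\bc$. Then $\bar p_k(M)=0$ whenever $2k>q-d$. In particular, $M=\mathbb{CP}^{2k}$ requires $q\ge3d/2$.
\end{Theorem}

\subsection{Characterization of finite limit sets}

\begin{Theorem}\label{th:finite}
Let $G$ be a TLG on $n\ge5$ nodes, and let the protocol be regular at $c$. If $D_G$ is a path, number its nodes in order. The following are equivalent:
\begin{enumerate}
\item The sets $L_i(x)$ are finite for all $i$ and all $x$ near $\bc$.
\item The protocol is predictable near $c$.
\item There are a Lie group $\mathcal G$ and germs of diffeomorphisms $\phi_{i,j}:(M,c)\to(\mathcal G,1)$, for inner $i$ and all $j$, such that the functions
$$H_i(z)=\phi_{i,1}(z_1)\cdots\phi_{i,N}(z_N)$$
satisfy $H_j\circ T_\gamma=H_i$ near $\bc$ for every walk $\gamma$ from an inner node $i$ to an inner node $j$.
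\end{enumerate}
In that case the limit from an inner node $i$ is the unique $p$ near $c$ with $H_i(p,\ldots,p)=H_i(z)$. Unless $D_G$ is a path, one can take $\mathcal G=(\R^d,+)$.
\end{Theorem}

The $H_i$ are the nonlinear counterparts of the absolute probability vectors in~\cite{BC}. Like them, they vary with the active triangle.

\section{Proof of Main Results}\label{sec:proofs}

In Secs.~\ref{ssec:periodic} and~\ref{ssec:group} the protocol is regular at $c$, and we work in a chart with $c=0$.

\subsection{Limits along periodic walks}\label{ssec:periodic}

Let $\omega$ be a closed walk at $i$ of positive length, with node set $S$. By Prop.~\ref{prop:conv}, the iterates $T_\omega^k$ converge near $0$ to a map $\pi_\omega$. It replaces the entries in $S$ by a common value $K_\omega(z_S)$ and leaves the others unchanged.

\begin{Lemma}\label{lem:smooth}
The map $K_\omega$ is smooth near $0$, and $T_\omega^k\to\pi_\omega$ there with all derivatives.
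\end{Lemma}

\begin{proof}
Use the coordinates $p=z_i$ and $y=(z_j-z_i)_{j\in S\setminus\{i\}}$. Since $T_\omega$ fixes $\{y=0\}$ pointwise,
$$T_\omega(p,y)=\big(p+f(p,y)y,\ g(p,y)y\big)$$
with smooth matrices $f$ and $g$. By~\eqref{eq:gaps}, $g(0)^k\to0$. So in a suitable norm on $y$, the matrix $g$ has norm at most some $\lambda<1$ near $0$. The iterates $(p_k,y_k)$ thus satisfy $|y_k|\le\lambda^k|y_0|$.

Assume inductively that the derivatives of order less than $r$ of $p_k$ are bounded, and that those of $y_k$ are $O(\theta^k)$ for some $\theta<1$. Let $\alpha_k$ and $\beta_k$ be the sup norms of the $r$th derivatives of $p_k$ and $y_k$. The chain and product rules give, for some $C\ge1$,
\begin{align*}
\beta_{k+1}&\le\lambda\beta_k+C\theta^k(1+\alpha_k+\beta_k),\\
|D^r(p_{k+1}-p_k)|&\le C\beta_k+C\theta^k(1+\alpha_k+\beta_k).
\end{align*}
Hence $1+\alpha_k+C\beta_k/(1-\lambda)$ grows at step $k$ by a factor of at most $1+O(\theta^k)$, and so is bounded. The two inequalities now show that $\beta_k$ and $D^r(p_{k+1}-p_k)$ decay geometrically. This completes the induction and proves the convergence.
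\end{proof}

The next lemma is a matrix version of the construction in~\cite[Sec.~3.2]{BC}.

\begin{Lemma}\label{lem:apv}
There are invertible matrices $w_{i,j}$ with $\sum_jw_{i,j}=I$ such that the maps $\ell_i(z)=\sum_jw_{i,j}z_j$ satisfy $\ell_j\circ B_{ij}=\ell_i$. For $\omega$ as above, $W_S=\sum_{j\in S}w_{i,j}$ is invertible, and $\partial_jK_\omega(0)=W_S^{-1}w_{i,j}$ for $j\in S$. For constant weights, the $w_{i,j}$ are positive numbers independent of $c$.
\end{Lemma}

\begin{proof}
The matrix $b_{ij}$ depends on $i$ only through $e(j,i)$. As $\mathcal T$ is a tree, we can choose invertible matrices $\psi_j$ for the triangles and $\sigma_e$ for the nonsimple edges with $\sigma_{e(j,i)}=\psi_jb_{ij}$ for all adjacent $i,j$. Set $w_{i,i}=\psi_i$ and, for $j\ne i$,
$$w_{i,j}=\psi_j-\sigma_{e(j,i)}=\psi_ja_{j,v(j,i)} .$$
These matrices are invertible. If $\Delta_i$ and $\Delta_j$ share the edge $e$, then
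$$\psi_j\big(z_j+b_{ij}(z_i-z_j)\big)+(\psi_i-\sigma_e)z_i=(\psi_j-\sigma_e)z_j+\psi_iz_i ,$$
which gives $\ell_j\circ B_{ij}=\ell_i$.

By Lemma~\ref{lem:smooth}, it follows that $W_S\,dK_\omega(0)z=\sum_{j\in S}w_{i,j}z_j$. The right side is surjective, so $W_S$ is invertible. The full sum $\sum_jw_{i,j}$ does not depend on $i$, because moves fix consensus states. We normalize it to $I$ by a left multiplication. For constant weights, all these matrices can be taken to be fixed positive numbers.
\end{proof}

A \emph{branch at $i$} is the germ of the consensus value, as a function of $z$, along an eventually periodic exhaustive walk from $i$. It has the form $K_\omega\circ T_\gamma$ with $\omega$ a tour, so it is smooth and has derivative $\ell_i$. We call the protocol \emph{consistent at $c$} if, for each $i$, all branches at $i$ have the same $3$-jet, i.e., the same Taylor polynomial of degree three.

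\begin{Proposition}\label{prop:continuum}
If the protocol is not consistent at $c$, then the conclusions of Theorem~\ref{th:affine}(b) hold at $c$.
\end{Proposition}

\begin{proof}
Let $F$ and $F'$ be branches at $i$ with different $3$-jets. Along some ray, $|F(z)-F'(z)|\ge\kappa'|z|^3$ for small $z$, with $\kappa'>0$. This gives the bound on the spread.

Some derivative of order at most three of a component of $F-F'$ has no zero in a neighborhood $U$ of $0$. At each point of $Z=\{z\in U:F(z)=F'(z)\}$, some derivative of lower order therefore vanishes with nonzero gradient. So $Z$ lies in finitely many hypersurfaces and has measure zero. Shrink $U$ so that Prop.~\ref{prop:conv} applies in it and all moves are local diffeomorphisms on it. There are countably many closed walks $\omega$ at $i$. Hence almost every $z$ near $0$ has $T_\omega z\in U\setminus Z$ for all of them.

Fix such a $z$ and a closed walk $\omega$ at $i$. Continuing $\omega$ by the walks that define $F$ and $F'$ leads to two different limits. Stop each continuation at a late visit to $i$, after it has visited all nodes. This gives closed walks $\omega_0$ and $\omega_1$ for which $T_{\omega_0}z$ and $T_{\omega_1}z$ are as close as we wish to two different consensus states. By the length bound of Prop.~\ref{prop:conv}, no continuation of $\omega_0$ has the same limit as a continuation of $\omega_1$. Repeating this splitting injects $\{0,1\}^{\mathbb N}$ into $L_i(z)$.

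Finally, the map that sends $x$ to the coordinates $z$ of $A_i(x)$ is a submersion at $\bc$. So the conclusion holds for almost every $x$ near $\bc$.
\end{proof}

\subsection{The group law of a protocol}\label{ssec:group}

In this subsection, all germs send $0$ to $0$. The symbol $\equiv$ may be read throughout either as equality of germs or as equality of $3$-jets. Both relations respect composition and inversion.

Let $F:(\R^d)^N\to\R^d$ be a germ with all $\partial_jF(0)$ invertible. Then
$$u_j=F(0,\ldots,0,z_j,0,\ldots,0)$$
is a coordinate on the $j$th factor, and we regard $F$ as a function of $u$. A nonempty set $S$ is \emph{separable} if $F\equiv g(h(u_S),u_{S^c})$ for germs $g$ and $h$, with $h$ valued in $\R^d$. In that case $g(\cdot,0)$ is invertible, so we may take $h(u_S)=F(u_S,0)$. This gives the \emph{merging rule}: up to $\equiv$, the value of $F$ is unchanged if we place $F(u_S,0)$ at any one node of $S$ and zeros at the other nodes of $S$.

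We note one consequence. If $S$ and $S'$ are separable and neither contains the other, then $S\setminus S'$ is separable. Indeed, merge $S'$ at a node outside $S$, and then merge $S$. The result depends on $u_{S\setminus S'}$ only through $F(u_{S\setminus S'},0)$.

A \emph{law} is a germ $*:\R^d\times\R^d\to\R^d$ with $u*0=0*u=u$ and $(u*u')*u''\equiv u*(u'*u'')$.

\begin{Lemma}\label{lem:law}
Let $\Theta$ be a tree on $N\ge3$ nodes, numbered in order if it is a path. If every edge of $\Theta$ is separable, then $F\equiv u_1*\cdots*u_N$ for some law $*$. If $\Theta$ is not a path, the law is commutative up to $\equiv$.
\end{Lemma}

\begin{proof}
Let $u*_{jk}u'$ be the value of $F$ with $u$ at $j$, $u'$ at $k$, and zeros elsewhere. Put $*=*_{12}$. By the merging rule, an entry may slide along an edge to a node that holds zero. On a path, this gives $*_{jk}\equiv*$ for all $j<k$. Otherwise, two entries can pass each other at a node of degree at least three. Then $*_{jk}\equiv*$ for all $j\ne k$, and $*$ is commutative.

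Now put three entries on three consecutive nodes. Merging the two edges in either order proves associativity. Merging leaves into their neighbors, one at a time, gives the formula for $F$.
\end{proof}

\begin{Proposition}\label{prop:law}
Let $F_1,\ldots,F_N$ be germs with $dF_i(0)=\ell_i$ and $F_j\circ T_{ij}\equiv F_i$ for all moves. Then there is one law $*$ such that $F_i\equiv u_{i,1}*\cdots*u_{i,N}$ for every inner $i$, where $u_{i,j}$ are the coordinates defined by $F_i$. If $D_G$ is a path, the factors follow its order. Otherwise the law is commutative up to $\equiv$.
\end{Proposition}

\begin{proof}
For each closed walk $\omega$ at $i$ we have $F_i\circ T_\omega^k\equiv F_i$, so $F_i\circ\pi_\omega\equiv F_i$ by Lemma~\ref{lem:smooth}. Every connected set containing $i$ is therefore separable for $F_i$.

Let $i$ be inner, and let $\Theta_i$ be a spanning tree of $D_G$ that contains all edges at $i$. Those edges are separable. For another edge $\{j,l\}$ of $\Theta_i$, let $S$ be the node set of the path in $\Theta_i$ that starts at $i$ and ends with this edge. Some neighbor $k$ of $i$ lies outside $S$. Both $S$ and $S'=(S\setminus\{j,l\})\cup\{k\}$ are separable, hence so is $S\setminus S'=\{j,l\}$. Lemma~\ref{lem:law} now gives a law $*_i$ for $F_i$.

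It remains to compare these laws. Take an edge $\{i,j\}$ and a third node $k$. Let $g(p,y)$ be the value of $F_i$ with $z_i=z_j=p$, $z_k=y$, and zeros elsewhere. The germs $g(\cdot,0)$ and $g(0,\cdot)$ are invertible by Lemma~\ref{lem:apv}, so
$$g(p,y)=g(p,0)\diamond_{ij}g(0,y)$$
defines an operation $\diamond_{ij}$. As $T_{ij}$ fixes these states, $F_j$ defines the same operation up to $\equiv$. If $i$ is inner, $\diamond_{ij}$ is $*_i$ or its opposite. When $\Theta_i$ is a path, the choice depends on whether $k$ comes after or before $\{i,j\}$. The inner nodes induce a connected subgraph, and there are three cases.
\begin{description}
\item[Case 1: $D_G$ is a path.] All the $\Theta_i$ equal $D_G$, with the same order. So adjacent inner nodes have the same law.
\item[Case 2: some node has degree at least three.] Its law is commutative, and the comparison carries this law to all inner nodes.
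\item[Case 3: $D_G$ is a cycle.] Being chordal, it has three nodes. Each $i$ is the middle node of $\Theta_i$. So any two of $\diamond_{12},\diamond_{13},\diamond_{23}$ are opposite to each other. Hence all three coincide and are commutative.\qedhere
\end{description}
\end{proof}

\subsection{The connection of a protocol}

Let $F$ be a smooth map from a neighborhood of the diagonal of $M^N$ to $M$. Assume that $F(\mathbf p)=p$ and that all $\partial_jF(\mathbf p)$ are invertible, for every $p\in M$. In a chart, define a bilinear map $\Gamma_p$ by
\begin{equation}\label{eq:gamma}
\Gamma_p\big(\partial_1F(\mathbf p)\xi,\ \partial_2F(\mathbf p)\eta\big)=-\partial_1\partial_2F(\mathbf p)(\xi,\eta).
\end{equation}
Under a change of chart $h$, the chain rule gives
$$\tilde\Gamma(h'\xi,h'\eta)=h'\,\Gamma(\xi,\eta)-h''(\xi,\eta).$$
This is the transformation rule of Christoffel symbols, so~\eqref{eq:gamma} defines a connection $\nabla^F$ on $M$.

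\begin{Lemma}\label{lem:flat}
Suppose that $F\equiv u_1*\cdots*u_N$ at $\bc$ for a law $*$, in the sense of $3$-jets. Suppose also that $*$ is commutative, or that the $\partial_jF(\mathbf p)$ are positive numbers $w_j$ independent of $p$. Then the torsion and curvature of $\nabla^F$ vanish at $c$.
\end{Lemma}

\begin{proof}
The quadratic part of $u*u'$ is a bilinear map $\beta(u,u')$. We claim that it is symmetric. This is clear if $*$ is commutative. In the other case, $\partial_1\partial_kF(0)=w_1w_k\beta$ for $k>1$. Differentiating $\partial_1F(\mathbf p)=w_1I$ in $p$ gives
$$\partial_1^2F(0)+w_1(1-w_1)\beta=0,$$
which proves the claim.

The change of chart $u\mapsto u-\frac12\beta(u,u)$ removes $\beta$. We then have
$$u*u'\equiv u+u'+C(u,u,u')+C'(u,u',u').$$
Here $C$ and $C'$ are trilinear, $C$ is symmetric in its first two arguments, and $C'$ in its last two. The terms of the associativity identity that are linear in each of its three variables give $C=C'$. So $C$ is fully symmetric, and the change of chart $u\mapsto u-\frac13C(u,u,u)$ turns $*$ into addition up to $\equiv$.

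In the resulting chart, the $3$-jet of $F$ is a sum of functions of one variable $z_j$ each. Hence $\partial_1\partial_2F(z)=O(|z|^2)$ and $\Gamma_p=O(|p|^2)$. Torsion and curvature therefore vanish at $0$.
\end{proof}

For an admissible protocol, fix a tour $\omega$ at an inner node. The map $K_\omega$ is defined as a limit, so it does not depend on charts. By Lemmas~\ref{lem:smooth} and~\ref{lem:apv} it defines a connection $\nabla=\nabla^{K_\omega}$ on all of $M$.

\begin{Corollary}\label{cor:flat}
If an admissible protocol is consistent at $c$, the torsion and curvature of $\nabla$ vanish at $c$.
\end{Corollary}

\begin{proof}
Choose a branch $F_i$ at each node, taking $K_\omega$ at the start of $\omega$. Then $F_j\circ T_{ij}$ is a branch at $i$, so it has the same $3$-jet as $F_i$. Apply Prop.~\ref{prop:law} and Lemma~\ref{lem:flat}.
\end{proof}

\subsection{Proofs of Main Theorems}

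\begin{proof}[Proof of Theorem~\ref{th:affine}]
If an admissible protocol is consistent at every point, then $M$ is affine by Corollary~\ref{cor:flat}. So (b) follows from Prop.~\ref{prop:continuum}.

For (a) and (c), take a torsion-free connection on $M$, flat if $M$ is affine. Choose a node $v$ in each triangle $\Delta_i$, and set
$$m_i(x)=\exp_{x_v}\Big(\sum_{v'\in\Delta_i}a_{i,v'}\exp_{x_v}^{-1}x_{v'}\Big).$$
This protocol has the prescribed weights. Moreover, $\mu_{ij}(p,y)$ is the point at time $b_{ij}$ on the geodesic that runs from $y$ to $p$ in unit time.

In the flat case, the moves are linear in an affine chart. Every limit from $i$ then equals $\ell_i(z)$, which proves (a). In general, use normal coordinates at $c$. The Christoffel symbols vanish at $0$, so $|T_{ij}z-B_{ij}z|=O(|z|\,|z_i-z_j|^2)$. By the proof of Prop.~\ref{prop:conv}, these errors sum to $O(|z(0)|^3)$ along any trajectory. Since $\ell_j\circ B_{ij}=\ell_i$, every limit lies within $O(|z(0)|^3)$ of $\ell_i(z(0))$. This proves (c).
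\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gossip}]
Let $T_e$ be the update of the edge $e$. It involves two coordinates and fixes the states in which they agree. The proof of Lemma~\ref{lem:constant} gives~\eqref{eq:gaps} for every sequence of edges. These are the only properties of moves used in the rest of the proof of Prop.~\ref{prop:conv} and in Lemma~\ref{lem:smooth}, so both results apply.

Let $F$ be the consensus value along a periodic sequence that uses all edges. It is smooth near the diagonal. Its partial derivatives there are the entries of the Perron vector of a fixed primitive stochastic matrix, so they are positive constants. By hypothesis, $F\circ T_e$ and $F$ have the same $3$-jet at each $\bc$. The same then holds for $F\circ\lim_kT_e^k$, so every edge is separable. Lemma~\ref{lem:law}, applied to a spanning tree, and Lemma~\ref{lem:flat} show that $\nabla^F$ is flat and torsion-free.
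\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:memory}]
The points of $Q$ near which the protocol is predictable form an open set. Its component containing $\iota(M)$ is affine by Theorem~\ref{th:affine}(b). The map $\iota$ is an immersion, because $\rho\circ\iota=\operatorname{id}$.

Conversely, let $M$ immerse in an affine manifold $Q_0$ of dimension $q$. Give $Q_0$ any Riemannian metric. The normal exponential map is a local diffeomorphism to $Q_0$ on a connected neighborhood $Q$ of the zero section of the normal bundle. Hence $Q$ is affine. Take the zero section for $\iota$, the bundle projection for $\rho$, and a protocol from Theorem~\ref{th:affine}(a).

If $M$ is simply connected, an immersion in $Q_0$ lifts to the universal cover. Composing with the developing map gives an immersion in $\R^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:output}]
Let $m$ be the common mean. By symmetry, its weights are $1/3$. Let $R$ be the curvature of the connection $\nabla$ on $Q$. Fix $c\in M$, put $E=d\iota(T_cM)$, and let $\Pi=d\iota\circ d\rho$ be the projection of $T_{\iota(c)}Q$ onto $E$. We first show that
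\begin{equation}\label{eq:gauss}
\Pi\,R(\xi,\eta)\zeta=0\qquad\text{for }\xi,\eta,\zeta\in E .
\end{equation}

Take a chart centered at $\iota(c)$, and write $\bar x=(x_1+x_2+x_3)/3$. The quadratic part of $m$ is symmetric and vanishes on the diagonal. So it equals $\frac13\sum_k\theta(x_k)-\theta(\bar x)$ for some quadratic map $\theta$. After the change of chart $\operatorname{id}+\theta$, we have
$$m=\bar x+m^{(3)}+O(|x|^4),$$
with $m^{(3)}$ cubic. Consider the branch $F$ along a walk $\gamma$ from $i$, and sum the increments of $\ell_{\gamma_t}$ along the trajectory. Since Lemma~\ref{lem:smooth} allows us to pass to the limit in $3$-jets, we get $F=\ell_i+F^{(3)}+O(|z|^4)$, where
\begin{equation}\label{eq:cubic}
F^{(3)}(z)=\sum_{t\ge2}w_{\gamma_t,\gamma_t}\,m^{(3)}(\chi_t).
\end{equation}
Here $\chi_t$ is the triple that $\Delta_{\gamma_t}$ averages in the \emph{linearized} trajectory from $z$.

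Now consider the protocol on the vector space $E$ with the mean $\tilde m=\bar x+\Pi m^{(3)}$. It is symmetric, so it has constant weights. Linearized trajectories preserve $E^N$. By~\eqref{eq:cubic}, the branches of $\tilde m$ therefore have cubic parts $\Pi F^{(3)}|_{E^N}$. The hypothesis says that these agree for all branches at a given node. So $\tilde m$ is consistent at $0$, and its connection has zero curvature there by Corollary~\ref{cor:flat}.

The Christoffel symbols of both connections vanish at $0$. By~\eqref{eq:gamma}, the first derivatives of those for $\tilde m$ arise from the first derivatives of those for $m$ by restricting to $E$ and applying $\Pi$. The same holds for the curvatures, which proves~\eqref{eq:gauss}.

Next, split $\iota^*TQ=TM\oplus\ker d\rho$, where the second summand has rank $r=q-d$. In a frame adapted to this splitting, the connection matrix of $\iota^*\nabla$ has a diagonal block that defines a connection on $TM$. Let $\Omega$ be the curvature of that connection. The off-diagonal blocks are matrices $\alpha$ and $\alpha'$ of $1$-forms, of sizes $d\times r$ and $r\times d$. Equation~\eqref{eq:gauss} reads $\Omega=-\alpha\wedge\alpha'$. Since $1$-forms anticommute, $\tr(\alpha\wedge\alpha')^k=-\tr(\alpha'\wedge\alpha)^k$ for $k\ge1$. Expanding $\log\det$ gives
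$$\det(I_d+t\Omega)^{-1}=\det(I_r-t\,\alpha'\wedge\alpha),$$
which has degree at most $r$ in $t$.

For any connection on $TM$, the form $\det(I+\Omega/2\pi)$ represents the total Pontryagin class~\cite[App.~C]{MS}. Thus $\bar p_k(M)=0$ for $2k>r$. The total Pontryagin class of $\mathbb{CP}^{2k}$ is $(1+h^2)^{2k+1}$, where $h$ generates $H^2$~\cite[\S15]{MS}. So $\bar p_k=(-1)^k\binom{3k}{k}h^{2k}\ne0$, and $r\ge2k=d/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Clearly 2 implies 1. The converse is proved in the Appendix.

Assume 2, and let $F_i$ be the unique branch at $i$. Then $F_j\circ T_{ij}=F_i$, so Prop.~\ref{prop:law} applies with equality of germs. By the implicit function theorem the law $*$ has inverses, so it is a local Lie group. Every local Lie group is locally isomorphic to a Lie group $\mathcal G$, and to $(\R^d,+)$ if it is commutative~\cite{Pon}. If $\Phi$ is the local isomorphism, then $H_i=\Phi\circ F_i$ satisfies 3.

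Assume 3. Every walk between inner nodes is a concatenation of such walks of length at most two, so the identities hold on one neighborhood of $\bc$. Put $\Phi(p)=H_i(\mathbf p)$. Every $p\in L_i(z)$ satisfies $\Phi(p)=H_i(z)$. In particular, $\Phi\circ K_\omega=H_i$ for a tour $\omega$ at $i$. As $H_i$ is a submersion, $\Phi$ is a local diffeomorphism, and $p$ is unique. A walk that starts at a leaf is forced to move to an inner node. Hence 2 holds.
\end{proof}

\section{Examples}\label{sec:examples}

The following examples show the role of three hypotheses.

\paragraph{Example 1: On the number of nodes.}
For $n=4$, the derived graph is a single edge, and a walk is determined by its first node. Every protocol with constant weights is then predictable, on every manifold.

\paragraph{Example 2: On regularity.}
Number the nodes in the order of an RHC, and let each triangle copy the state of its node of least index. By induction on the index, every exhaustive walk brings all agents to the initial state of the first node. This protocol has a single limit on every manifold. It violates Def.~\ref{def:regular}(i), and it ignores all inputs but one.

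\paragraph{Example 3: On paths.}
Let $\Delta_i=\{v_i,v_{i+1},v_{i+2}\}$, so that $D_G$ is a path. Near the identity of a connected Lie group, let $m_i=(x_ix_{i+1}x_{i+2})^{1/3}$. The protocol is regular at the identity by Lemma~\ref{lem:constant}. It conserves $x_1\cdots x_n$, so its limit is $(x_1\cdots x_n)^{1/n}$. Its law is $u*y=(u^ny^n)^{1/n}$, which is not commutative unless the group is. Thus nonabelian groups do occur in Theorem~\ref{th:finite}.

\section{Summary and outlook}\label{sec:outlook}

Among admissible protocols, the predictability found by Belabbas and Chen is available exactly on affine manifolds. Each such protocol carries a connection. Wherever its torsion or curvature is nonzero, the schedule can select among a continuum of limits. Restoring predictability requires immersing the state space in an affine manifold, and this fixes the number of registers.

Three questions remain open. The first is whether Theorem~\ref{th:affine}(b) holds for general regular protocols when $D_G$ is a path. Example 3 shows that the local argument fails there. The second is whether the immersion dimension is still the exact answer for simply connected $M$ when only the decoded output of encoded inputs must be predictable. Theorem~\ref{th:output} gives only the Pontryagin bound, and only for symmetric means. The third is whether the obstruction survives for means that are continuous but not smooth.

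\appendix
\section{Finite limit sets imply predictability}

We prove that 1 implies 2 in Theorem~\ref{th:finite}. Assume that all $L_i(z)$ are finite near $0$.

A \emph{selection at $i$} is a smooth germ $F$ with $dF(0)=\ell_i$ and $F(z)\in L_i(z)$ for all $z$ near $0$. Branches are selections. If $F$ is a selection at $j$, then $F\circ T_{ij}$ is one at $i$.

For a neighbor $j$ of $i$, let $R_{ij}=T_{ji}\circ T_{ij}$ and $\pi_{ij}=\lim_tR_{ij}^t$. Let $K_{ij}(z_i,z_j)$ be the common value that $\pi_{ij}$ gives to $z_i$ and $z_j$. If $F$ is a selection at $i$, the sequence $F(R_{ij}^tz)$ converges within the finite set $L_i(z)$. Hence, for each $z$ near $0$,
\begin{equation}\label{eq:eventually}
F(R_{ij}^tz)=F(\pi_{ij}z)\quad\text{for all large }t .
\end{equation}
In particular, $F\circ\pi_{ij}$ is a selection at $i$.

\begin{Lemma}\label{lem:baire}
Let $F$ be a selection at $i$, and let $j\neq k$ be neighbors of $i$. If $F=F\circ\pi_{ij}$, then $F=F\circ\pi_{ik}$.
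\end{Lemma}

\begin{proof}
The matrix $X_j(z_i,z_j)=(\partial_iK_{ij})^{-1}\partial_jK_{ij}$ is invertible near $0$ by Lemma~\ref{lem:apv}. For $\xi\in\R^d$, let $Y_j^\xi$ be the vector field with $z_j$-component $\xi$, $z_i$-component $-X_j\xi$, and no others. If we use $K_{ij}$ as a coordinate in place of $z_i$, these fields become the derivatives in $z_j$. So a germ is invariant under $\pi_{ij}$ exactly when all $Y_j^\xi$ annihilate it. Define $X_k$ and $Y_k^\eta$ in the same way.

The bracket $[Y_j^\xi,Y_k^\eta]$ has only a $z_i$-component. With $\xi'=X_j\xi$ and $\eta'=X_k\eta$, this component is
$$(\partial_iX_k[\xi'])X_k^{-1}\eta'-(\partial_iX_j[\eta'])X_j^{-1}\xi' .$$
As bilinear maps of $(\xi',\eta')$, call the two terms $\Lambda_k(z_i,z_k)$ and $\Lambda_j(z_i,z_j)$. All brackets vanish at $z$ if and only if
\begin{equation}\label{eq:commute}
\Lambda_j(z_i,z_j)=\Lambda_k(z_i,z_k).
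\end{equation}

\emph{Step 1.} We claim that~\eqref{eq:commute} and $Y_k^\eta F=0$ hold at every $z^*$ near $0$ with $z_i^*=z_k^*$. Let $O$ be a small open neighborhood of $z^*$. By~\eqref{eq:eventually} and Baire's theorem, there are a nonempty open set $O'\subset O$ and a $t_0$ such that $F\circ R_{ik}^t=F\circ\pi_{ik}$ on $O'$ for all $t\ge t_0$. Since $\pi_{ik}\circ R_{ik}=\pi_{ik}$, we get $F=F\circ\pi_{ik}$ on the open sets $R_{ik}^t(O')$.

On these sets both families of fields annihilate $F$, and hence so do their brackets. As $\partial_iF$ is invertible, the brackets vanish there. Letting $t\to\infty$ gives both identities on $\pi_{ik}(O')$. Now shrink $O$. Since $\pi_{ik}z^*=z^*$, the claim follows by continuity.

\emph{Step 2.} Apply Step 1 to the selection $F\circ\pi_{ik}$, with $j$ and $k$ exchanged. This gives~\eqref{eq:commute} on $\{z_i=z_j\}$ as well. Hence
$$\Lambda_j(z_i,z_j)=\Lambda_k(z_i,z_i)=\Lambda_j(z_i,z_i)=\Lambda_k(z_i,z_k),$$
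and the two families of fields commute near $0$.

\emph{Step 3.} We now have $Y_j^\xi Y_k^\eta F=Y_k^\eta Y_j^\xi F=0$. So $Y_k^\eta F$ is constant on the fibers of $\pi_{ij}$. Since $X_j$ is invertible, each fiber near $0$ meets $\{z_i=z_k\}$, where $Y_k^\eta F=0$ by Step 1. Thus $Y_k^\eta F=0$ near $0$.
\end{proof}

Call a selection $F$ at $i$ \emph{settled} if $F=F\circ\pi_{ij}$ for one neighbor $j$, and hence for all of them. Composing any selection with $\pi_{ij}$ gives a settled one. A settled $F$ satisfies $F\circ R_{ij}=F$. Moreover, if $F$ is settled at $j$, then $F\circ T_{ij}$ is settled at $i$, because
$$F\circ T_{ij}=F\circ\pi_{ji}\circ T_{ij}=F\circ\pi_{ij}.$$
It follows that, for settled $F$, the germ $F\circ T_\gamma$ is unchanged when a step and its immediate reversal are deleted from $\gamma$.

Let $\omega$ be the depth-first tour at $i$ of a spanning tree of $D_G$. Such deletions reduce it to the trivial walk. So every settled $F$ at $i$ satisfies $F=F\circ T_\omega$, and in the limit $F=F\circ\pi_\omega$. Since $F(\mathbf p)=p$, this means that $F=K_\omega$. Each node $i$ therefore has exactly one settled selection $F_i$, and uniqueness gives $F_j\circ T_{ij}=F_i$ for every move.

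Along any exhaustive walk from $i$, the value $F_{\gamma_t}$ of the current state is thus constant. It converges to the consensus value, which must be $F_i(z)$. Hence the protocol is predictable near $c$. \hfill$\square$

\end{document}
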